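# Limits to the efficient learning of even linear simple matrix grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Fernau showed that deterministic even linear simple matrix grammars in normal form can be learnt in polynomial time from membership and equivalence queries. We prove that a single terminal matrix outside the normal form raises the cost to $s^{n-1-o(1)}$ queries, for grammars of size $s$ and any fixed degree $n\ge2$. The same holds if, instead, each component has its own unknown ratio. The bounds are unconditional for polynomial-time learners whose hypotheses are linear simple matrix grammars of any degree. They extend to all efficiently evaluable hypotheses if pseudorandom functions with polynomial-size branching programs exist. For the classes considered, the exponent is optimal up to an additive constant, whereas one unknown ratio shared by all components can be handled in time polynomial in the degree as well.

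## 1 Introduction

Angluin's algorithm [3] learns deterministic finite automata (DFA) in polynomial time from a minimally adequate teacher (MAT). Control languages carry this result over to several non-regular families. Takada [17] and Sempere and García [16] treated the even linear languages of Amar and Putzolu [1]. Takada went on to even equal matrix languages [18] and to a hierarchy obtained by iterated control [19]. Fernau [6] subsumed these families under the even linear simple matrix languages; see [7] for the method in general.

In all these algorithms, the learner knows which positions of a word were produced in the same derivation step. In [6], this knowledge has two sources. The grammars are even, and their terminal matrices are in normal form, so that only the last component writes anything in the last step. The second requirement looks harmless, since it does not change the language family [6, Theorem 3.5]. As to the first, Fernau notes that his results adapt to $k$-linear matrix languages (compare [2]), but leaves open a treatment that is uniform in the ratio $k$ [6, Section 7].

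We determine the price of giving up either requirement. Let $n$ be the degree of the deterministic target grammar. Let $s$ bound both its number of matrices and the number of terminal letters in a matrix, and let $m$ bound the length of the counterexamples. We consider grammars with *unknown offsets*, whose terminal matrices write words of fixed but unknown lengths, and grammars with *unknown ratios*, one for each component.

- Both kinds can be learnt in time $(s+1)^n\,\mathrm{poly}(n,s,m)$ by trying all offsets or ratios. With one unknown ratio common to all components, time $\mathrm{poly}(n,s,m)$ suffices (Theorem 3.2).
- This search cannot be avoided. There is a constant $c>0$ such that, if $n\ge2$ and $(n\log s)^2\le cs$, every deterministic learner must ask
$$\left(\frac{cs}{(n\log s)^2}\right)^{n-1}$$
queries or write a hypothesis with at least $s^n$ matrices (Corollary 6.2). The hypotheses may be arbitrary linear simple matrix grammars: nondeterministic, uneven and of any degree. The hard targets have a binary alphabet and one terminal matrix, and $m<s^2$. Randomization saves at most a constant factor.
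- If pseudorandom functions with polynomial-size branching programs exist, then for fixed $n\ge2$ and $\varepsilon>0$, polynomial-time learners need $s^{n-1-\varepsilon}$ queries with any efficiently evaluable hypotheses (Theorem 6.5).

The report [6] does not define $k$-linear matrix grammars formally. Our results answer its question positively for a common ratio, and negatively, for the hypotheses just described, for a ratio per component.

The closest earlier negative result is that of Angluin and Kharitonov [5], which [6] invokes for nondeterministic grammars. It is conditional and does not cover our deterministic targets, which are easy to learn once their offsets and ratios are known. An unknown reading order has also been studied for ordered binary decision diagrams. There, Gavaldà and Guijarro [8] obtained hardness results for minimal hypotheses assuming $\mathrm P\neq\mathrm{NP}$, and Nakamura [11] obtained a negative result for proper equivalence queries alone. In our setting, the reading order is specified by just $n-1$ unknown numbers.

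The proof combines several known ideas. Angluin [4] observed that languages with a common pairwise intersection are hard to learn if that intersection is not available as a hypothesis; see [9] for the general theory. Feeding repeated copies of an input to an automaton is due to Pitt and Warmuth [15] and was used by Kearns and Valiant [10]. Membership queries normally defeat this device, because the learner can submit unequal copies. Our main construction prevents this: a generated word with unequal copies determines all the unknown numbers, so the learner has to guess them all at once.

Section 2 fixes the notation, and Section 3 gives the upper bounds. Section 4 contains the main construction. In Section 5 we show that the common intersection can be chosen to have no small grammar. Section 6 derives the lower bounds, and Section 7 lists some remaining questions.

## 2 Definitions and examples

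The empty word is $\lambda$, and logarithms are binary. The terminal alphabet $\Sigma$ is fixed; from Section 4 on, $\Sigma=\{0,1\}$.

A *linear simple matrix grammar of degree $n$* [14, 6] has a start symbol $S$, disjoint nonterminal alphabets $V_1,\dots,V_n$, and finitely many matrices of the following forms, where $A_i,B_i\in V_i$ and $x_i,y_i\in\Sigma^*$:

1. *initial matrices* $(S\to A_1\dots A_n)$;
2. *terminal matrices* $(A_1\to x_1,\dots,A_n\to x_n)$;
3. *nonterminal matrices* $(A_1\to x_1B_1y_1,\dots,A_n\to x_nB_ny_n)$.

The rules of a matrix are applied simultaneously. We call a tuple $(A_1,\dots,A_n)$ a *state*. A derivation consists of an initial matrix, some number $t\ge0$ of nonterminal matrices and a terminal matrix, each rewriting the state left by its predecessor. With superscripts numbering the nonterminal steps, it yields the word
$$\prod_{i=1}^n x_i^{1}\cdots x_i^{t}\;x_i\;y_i^{t}\cdots y_i^{1}. \tag{1}$$

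The *size* of a grammar is the least $s$ such that it has at most $s$ matrices, each with at most $s$ terminal letters. The *label* of a terminal or nonterminal matrix is its tuple of terminal words, that is, $(x_1,\dots,x_n)$ or $(x_1,y_1,\dots,x_n,y_n)$. A grammar is *deterministic* if it has one initial matrix and distinct matrices rewriting the same state have distinct labels.

A *shape* is a tuple $\sigma=(p;q_1,\dots,q_n;z_1,\dots,z_n)$ of nonnegative integers with $p\ge1$. Put $P=np+\sum_i q_i$ and $Z=\sum_i z_i$. A grammar *has shape* $\sigma$ if

- its nonterminal matrices satisfy $|x_i|=p$ and $|y_i|=q_i$ for all $i$, and
- its terminal matrices satisfy $|x_i|=z_i$ for $i<n$, and $z_n\le|x_n|<z_n+P$.

The $q_i/p$ are the *ratios* and the $z_i$ are the *offsets*. The normal form of [6] is the shape $(1;1,\dots,1;0,\dots,0)$. We consider the following classes of deterministic grammars of degree $n$.

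| Class | Permitted shapes | Description |
|---|---|---|
| $\mathcal R_n$ | $(1;0,\dots,0;z_1,\dots,z_n)$ | even right-linear, unknown offsets |
| $\mathcal E_n$ | $(1;1,\dots,1;z_1,\dots,z_n)$ | even linear, unknown offsets |
| $\mathcal F_n$ | $(p;q_1,\dots,q_n;0,\dots,0)$ | an unknown ratio per component |
| $\mathcal F_n^{=}$ | $(p;q,\dots,q;0,\dots,0)$ | one unknown ratio |

**Example 2.1** *The matrices $(S\to A_1A_2)$, $(A_1\to0^z,A_2\to\lambda)$ and $(A_1\to bA_1,A_2\to bA_2)$ for $b\in\{0,1\}$ form a grammar in $\mathcal R_2$. It generates $\{w0^zw\mid w\in\{0,1\}^*\}$.*

**Example 2.2** *The matrices $(S\to A_1A_2)$, $(A_1\to\lambda,A_2\to\lambda)$ and $(A_1\to bA_10^q,A_2\to bA_2)$ for $b\in\{0,1\}$ form a grammar in $\mathcal F_2$. It generates $\{w0^{q|w|}w\mid w\in\{0,1\}^*\}$.*

A learner is told the class, including $n$. It may ask whether a word belongs to the target language $L$. It may also ask whether a hypothesis describes $L$, and the teacher then either accepts the hypothesis or returns a counterexample. The learner *succeeds* when a hypothesis is accepted. Time bounds must hold at every moment of the dialogue, with $m$ the length of the longest counterexample received so far.

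## 3 Control languages and upper bounds

### 3.1 Testing one shape

We use Angluin's theorem [3] in the following form. A language over an alphabet $\Delta$ that has an $r$-state DFA can be learnt in time polynomial in $r$, $|\Delta|$ and $m$, using DFA with at most $r$ states as hypotheses.

The next lemma is the reduction of Takada [17] and Fernau [6] with one change. The control alphabet is exponentially large, so we collect the labels that are needed from the counterexamples.

**Lemma 3.1** *There is a procedure which, given $s$ and a shape $\sigma$ with entries at most $s$, either succeeds or gives up, in time $\mathrm{poly}(n,s,m)$. Its hypotheses are deterministic grammars of shape $\sigma$. It succeeds if $L$ has such a grammar of size at most $s$.*

**Proof:** Among the labels permitted by $\sigma$, call a sequence of nonterminal labels followed by one terminal label a *control word*. Formula (1) defines a map $\varphi$ from control words to $\Sigma^*$. It is a bijection onto the words of length at least $Z$, because $|w|=Z+tP+r$ with $0\le r<P$ determines $t$, $r$ and hence the whole factorization (1). Both $\varphi$ and $\varphi^{-1}$ are computable in polynomial time.

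The procedure keeps a set $\Delta$ of labels, initially empty, and runs Angluin's learner for $\varphi^{-1}(L)\cap\Delta^*$. Membership queries for control words are translated by $\varphi$. All others are answered negatively.

If a proposed DFA accepts a sequence that is not a control word, a shortest such sequence is returned. Its length is at most three times the number of states. Otherwise, we read the DFA as a deterministic grammar $H$ of shape $\sigma$. Transitions on nonterminal labels become nonterminal matrices, and transitions on terminal labels into accepting states become terminal matrices. We submit $H$ and treat a counterexample $w$ as follows.

1. If $|w|<Z$, give up.
2. If $\varphi^{-1}(w)\in\Delta^*$, pass it to the DFA learner.
3. Otherwise $w\notin L(H)$, and so $w\in L$. Add the labels of $\varphi^{-1}(w)$ to $\Delta$ and restart the DFA learner.

We also give up if $|\Delta|>s$, or if the DFA learner violates its bounds on time or hypothesis size for targets with $s+2$ states. There are at most $s+1$ runs, so the total time is polynomial.

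Suppose that $L$ has a deterministic grammar $G$ of shape $\sigma$ and size at most $s$. Then case 1 never occurs, and case 3 adds only labels of $G$. Moreover, $\varphi^{-1}(L)\cap\Delta^*$ is accepted by a DFA consisting of the at most $s$ reachable states of $G$, an accepting state and a sink. Hence the procedure does not give up. □

### 3.2 Trying all shapes

**Theorem 3.2** *The classes $\mathcal R_n$, $\mathcal E_n$ and $\mathcal F_n$ can be learnt in time $(s+1)^n\,\mathrm{poly}(n,s,m)$, and $\mathcal F_n^{=}$ in time $\mathrm{poly}(n,s,m)$, where $s$ is the size of the target. All hypotheses belong to the class being learnt.*

**Proof:** A target of size $s$ has a permitted shape with entries at most $s$. This is clear if it has matrices of all three forms. If it has no terminal matrix, take offsets zero. If it lies in $\mathcal F_n$ or $\mathcal F_n^=$ and has no nonterminal matrix, take $p=q_1=\dots=q_n=s$.

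For $s'=1,2,\dots$, apply Lemma 3.1 with the bound $s'$ to every permitted shape with entries at most $s'$. This succeeds at the latest for $s'=s$. Each round has at most $s(s+1)^n$ shapes, and at most $s(s+1)$ in the case of $\mathcal F_n^=$. □

**Remark 3.3** *It matters that the terminal matrices share their offsets. Take DFA $M_0,\dots,M_{g-1}$ and a length $\ell$. Let a deterministic even right-linear grammar of degree 2 write $0^gv$ in its first component and $0^j10^{g+\ell-1-j}$ in its second, where $j<g$ and $v\in L(M_j)\cap\Sigma^\ell$. Let it finish with the label $(0^{g-j},0^j)$. The result $0^gv0^g10^{g+\ell-1}$ does not depend on $j$. Such grammars therefore simulate finite unions of DFA, which are cryptographically hard to learn [5].*

## 4 Grammars with a common kernel

Throughout this section, fix integers $e\ge n\ge2$, $R\ge2$ and $W\ge2$. Put
$$T=3eR,\qquad \alpha_j=(j-1)R,\qquad \omega_j=2eR+(j-1)R\qquad(1\le j\le e).$$

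### 4.1 Arrays and delays

A *test of width $W$* is a layered DFA that reads binary words of length $e^2R$ and has at most $W$ nodes in each layer. Its *code* is
$$C=\{u\in\{0,1\}^e\mid \text{the test accepts }u^{eR}\}.$$
Fix such a test. We consider binary arrays $x$ with rows $\tau=0,\dots,T-1$ and columns $j=1,\dots,e$. An array is *admissible* if

- (A1) $x(\tau,j)=0$ unless $\alpha_j\le\tau\le\omega_j$;
- (A2) $x(\tau,j)=x(\alpha_j,j)$ for $\alpha_j\le\tau<\alpha_j+R$;
- (A3) the test accepts the concatenation of rows $eR,\dots,2eR-1$.

For $0\le d<R$, define
$$x^{(d)}(\rho,j)=\begin{cases}x(\min(\rho+d,\omega_j),\,j)&\text{if }\alpha_j\le\rho\le\omega_j,\\0&\text{otherwise.}\end{cases}$$
Thus each column is shifted by $d$ places within its interval $[\alpha_j,\omega_j]$, and its last entry is repeated. All rows after row $\omega_e=T-R$ are zero. Let $X_d(x)$ be the concatenation of rows $0,\dots,T-R$ of $x^{(d)}$. Under (A1) we have $x^{(0)}=x$, so $X_0(x)$ determines $x$.

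A *delay vector* is a tuple $a=(a_1,\dots,a_n)$ with $a_1=0$ and $0\le a_i<R$. There are $R^{n-1}$ of them. Setting $a_{n+1}=0$, put
$$g_i=R-1+a_i-a_{i+1}.$$
Then $g_i\ge0$ and $\sum_i g_i=n(R-1)$.

### 4.2 The grammars

We treat the three classes together, with the following parameters.

| Class | $p$ | $y_i$ | $i$-th word of the terminal matrix | $D$ |
|---|---|---|---|---|
| $\mathcal R_n$ | $1$ | $\lambda$ | $0^{eg_i}$ | $2e(R-1)$ |
| $\mathcal E_n$ | $1$ | $0$ | $0^{eg_i}$ | $2e(R-1)+eT$ |
| $\mathcal F_n$ | $T$ | $0^{g_i}$ | $\lambda$ | $2e(R-1)$ |

Let $h$ be the morphism $b\mapsto b^p$. Define
$$w_a(x)=h\Big(\prod_{i=1}^nX_{a_i}(x)\,0^D\Big),\qquad L_a=\{w_a(x)\mid x\text{ admissible}\}. \tag{2}$$
Each block $X_{a_i}(x)0^D$ consists of $T+R-1$ or $2T+R-1$ rows of length $e$, depending only on the class. This number is at most $7eR$. All the words (2) therefore have a common length $N$, and
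$$N\le T\cdot n\cdot 7e^2R\le21e^4R^2. \tag{3}$$

**Lemma 4.1** *For every delay vector $a$, the language $L_a$ has a grammar $G_a$ in the chosen class with one terminal matrix and size at most $7We^2R$.*

**Proof:** We first build a layered deterministic automaton which reads an array row by row, in $eT$ steps $(\tau,j)$, and accepts exactly the admissible arrays. Since the layer determines $(\tau,j)$, condition (A1) needs no memory. The memory is used as follows.

1. At step $(\alpha_j,j)$, the automaton stores $x(\alpha_j,j)$. It uses this bit to enforce (A2) for column $j$ and erases it after step $(\alpha_j+R-1,j)$.
2. In rows $eR,\dots,2eR-1$, it runs the test. In the last of these steps, it allows only transitions to accepting nodes and erases its memory.
3. At step $(\omega_j,j)$, it stores $x(\omega_j,j)$. It erases this bit after step $(\omega_j+R-1,j)$.

These $2e+1$ tasks occupy disjoint sets of rows. Hence every layer has at most $W$ states, and the first and last layers have one.

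For step $(\tau,j)$ and $1\le i\le n$, put
$$b_i=\begin{cases}x(\min(\tau,\omega_j),\,j)&\text{if }\alpha_j+a_i\le\tau\le\omega_j+a_i,\\0&\text{otherwise.}\end{cases}$$
The transition taken at this step determines $b_i$. Indeed, in the first case $b_i$ is the letter being read if $\tau\le\omega_j$, and it is the bit stored by task 3 if $\omega_j<\tau\le\omega_j+a_i$.

The grammar $G_a$ has a state $(A_1,\dots,A_n)$ for each state $A$ of the automaton. Its initial matrix produces the state of the first layer. A transition from $A$ to $B$ gives the matrix
$$(A_1\to b_1^pB_1y_1,\ \dots,\ A_n\to b_n^pB_ny_n).$$
The state of the last layer has the terminal matrix given in the table. Since $a_1=0$, condition (A1) shows that $b_1$ is always the letter being read. So $G_a$ is deterministic, and it has a shape permitted in its class.

There are at most $2WeT+2\le7We^2R$ matrices. The terminal matrix has at most $en(R-1)\le e^2R$ letters. A nonterminal matrix has at most $nT+n(R-1)\le4e^2R$ terminal letters. This gives the size bound.

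While row $\tau$ is read, the letters $b_i$ spell row $\tau-a_i$ of $x^{(a_i)}$, or a zero row if $\tau<a_i$. Component $i$ therefore writes
$$h\big(0^{ea_i}\,X_{a_i}(x)\,0^{e(R-1-a_i)}\big)$$
to the left of its nonterminal. The terminal matrix and the $eT$ copies of $y_i$ append $h(0^{eg_i})$ in the cases $\mathcal R_n$ and $\mathcal F_n$, and $0^{eg_i+eT}$ in the case $\mathcal E_n$. Since $a_1=a_{n+1}=0$ and
$$e(R-1-a_i)+eg_i+ea_{i+1}=2e(R-1),$$
the derived word is $w_a(x)$. □

### 4.3 The kernel

For $u\in\{0,1\}^e$, let $x_u(\tau,j)=u_j$ if $\alpha_j\le\tau\le\omega_j$, and $x_u(\tau,j)=0$ otherwise. Then $x_u^{(d)}=x_u$ for every $d$. Hence the word $\langle u\rangle=w_a(x_u)$ does not depend on $a$. We call
$$K=\{\langle u\rangle\mid u\in C\}$$
the *kernel*.

**Proposition 4.2**

1. *For all $a$ and $u$, we have $\langle u\rangle\in L_a$ iff $u\in C$.*
2. *A word not of the form $\langle u\rangle$ belongs to $L_a$ for at most one $a$.*

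*In particular, $L_a\cap L_{a'}=K$ whenever $a\ne a'$.*

**Proof:** The blocks of (2) lie at positions independent of $a$, and the first block contains $X_0(x)$. So a word $w_a(x)$ with admissible $x$ determines $x$, without knowledge of $a$.

Claim 1. By this observation, $\langle u\rangle\in L_a$ iff $x_u$ is admissible. The array $x_u$ satisfies (A1) and (A2). Its rows $eR,\dots,2eR-1$ all equal $u$, so (A3) holds iff $u\in C$.

Claim 2. Let $w=w_a(x)$, where $x$ is admissible and differs from every $x_u$. Let $j$ be the first column that is not constant on $[\alpha_j,\omega_j]$. Let $\tau^*$ be the first row in this interval with $x(\tau^*,j)\ne x(\alpha_j,j)$. Both $j$ and $\tau^*$ are determined by $w$.

By (A2), $\tau^*\ge\alpha_j+R$, so $\tau^*-a_i>\alpha_j$. For $\alpha_j\le\rho\le\tau^*-a_i$ we have $x^{(a_i)}(\rho,j)=x(\rho+a_i,j)$. Thus $\tau^*-a_i$ is the least $\rho\ge\alpha_j$ with $x^{(a_i)}(\rho,j)\ne x(\alpha_j,j)$. This row can be read off from the $i$-th block of $w$. Hence $w$ determines every $a_i$. □

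## 5 Kernels without small grammars

### 5.1 An interchange argument

Call a set of words of length $N$ *separated* if no two distinct members have a common subsequence of length at least $N-N/500$. The following argument is in the spirit of the interchange lemma [13]. Its bound does not depend on the degree.

**Lemma 5.1** *Let $H$ be a linear simple matrix grammar of any degree with $\mu$ matrices, and let $N\ge1$. If $L(H)\cap\Sigma^N$ is separated, it has at most $(\mu(N+1))^{501}$ elements.*

**Proof:** Fix a derivation for each word in $L(H)\cap\Sigma^N$. Number its letters $1,\dots,N$ in order of production, breaking ties arbitrarily. Mark the first step, the last step, and the steps that produce the letters numbered $\lceil iN/500\rceil$ for $1\le i<500$. A *stretch* is the possibly empty sequence of steps strictly between two consecutive marked steps. Each stretch produces at most $N/500$ letters.

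The *signature* of the derivation lists the matrices used in the marked steps and the number of letters produced by each stretch. The number of signatures is at most
$$\sum_{r=2}^{501}\mu^r(N+1)^{r-1}\le(\mu(N+1))^{501}.$$

Suppose that two derivations have the same signature. Turn the first into the second by exchanging one stretch at a time. Corresponding stretches start in the same state, end in the same state and produce equally many letters. So every intermediate sequence derives a word of $L(H)\cap\Sigma^N$.

By (1), the letters produced outside the exchanged stretch form a common subsequence of the words before and after an exchange. Its length is at least $N-N/500$, so these two words are equal. Thus the signature determines the word. □

### 5.2 A separated kernel

**Lemma 5.2** *There is a constant $e_0$ with the following property. For all $n,R\ge2$ and $e\ge\max(n,e_0)$, and for each of the three classes, some test of width 3 has a separated kernel with $2^{\lfloor e/5\rfloor}$ elements.*

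**Proof:** A *masked copy* of $u'\in\{0,1\}^e$ is obtained by overwriting a prefix or a suffix with zeros. There are at most $2e$ masked copies, including $u'$ and $0^e$. Say that $u\in\{0,1\}^e$ *resembles* $u'$ if there is a word $f$ such that

- $|f|\le2e$, and $f$ is a factor of a product of three masked copies of $u'$;
- $u$ and $f$ can be made equal by deleting at most $0.03e$ letters from them in total.

Every word resembles itself.

*Step 1: few words resemble a given $u'$.* There are at most $(2e)^3(3e)^2=72e^5$ choices of $f$. Given $f$, the word $u$ is determined by the deleted positions, among the at most $3e$ positions of $u$ and $f$, and by the letters deleted from $u$. The binary entropy of $0.01$ is less than $0.081$. So there are at most $2^{0.243e}$ choices of positions and at most $2^{0.03e}$ choices of letters. For $e\ge e_0$, with $e_0$ large enough, at most $2^{e/2}$ words resemble $u'$.

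*Step 2: choice of the code.* Let $k=\lfloor e/5\rfloor$, and let $\psi:\mathbb F_2^k\to\mathbb F_2^e$ be a uniformly random affine map. For $y\neq y'$, the values $\psi(y)$ and $\psi(y')$ are independent and uniform. Hence the probability that $\psi(y)$ resembles $\psi(y')$ for some $y\ne y'$ is at most $2^{2k-e/2}<1$. Fix a map for which this does not happen. It is injective, and its image $C$ is an affine subspace with $2^k$ elements, none of which resembles another.

The set $C$ is defined by at most $e$ affine equations. A test can check one equation on each copy of $u$, using two nodes per layer for the running parity and a third for failure. So $C$ is the code of a test of width 3.

*Step 3: the kernel is separated.* Let $u,u'\in C$, and suppose that $\langle u\rangle=h(v)$ and $\langle u'\rangle=h(v')$ have a common subsequence of length $\ell\ge0.998N$. View it as an order-preserving matching of positions, and contract the $p$ positions of each image $h(b)$ to one vertex. This gives a bipartite multigraph with $\ell$ edges and maximum degree at most $p$. By König's edge-colouring theorem, its edges can be partitioned into $p$ matchings. The largest has at least $\ell/p$ edges and is still order-preserving. So $v$ and $v'$ have a common subsequence of length at least $0.998|v|$.

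Cut $v$ and $v'$ into rows of length $e$, say $r$ rows each. Every row of $v'$ is a masked copy of $u'$. At least $r/7$ rows of $v$ equal $u$, since each block has at most $7eR$ rows and at least $eR$ of them equal $u$.

Write $v'=f_1\cdots f_r$ so that the letters matched with the $i$-th row of $v$ lie in $f_i$. At most $0.004re$ letters of $v$ and $v'$ are unmatched. Hence some row equal to $u$ and its factor $f_i$ together contain at most $0.028e$ unmatched letters. Then $|f_i|\le2e$, so $f_i$ lies within three consecutive rows of $v'$. Thus $u$ resembles $u'$, which forces $u=u'$. □

## 6 Consequences for learning

### 6.1 Grammars as hypotheses

In this subsection, hypotheses are arbitrary linear simple matrix grammars of arbitrary degree. The learner may know $s$ and may use unlimited computation.

**Theorem 6.1** *Let $n,R\ge2$, $e\ge\max(n,e_0)$ and $s\ge21e^2R$. Call a hypothesis large if it has at least $2^{\lfloor e/5\rfloor/501}/s^2$ matrices. Consider a possibly randomized learner for $\mathcal R_n$, $\mathcal E_n$ or $\mathcal F_n$, and an integer $Q\ge0$.*

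*There are a target of size at most $s$ with one terminal matrix, and a teacher for it, such that the following holds with probability at least $1-Q/R^{n-1}$. Among the first $Q$ queries, every equivalence query that precedes the first large hypothesis (if any) receives a counterexample of length less than $s^2$.*

**Proof:** Take the test of Lemma 5.2 and the grammars $G_a$ of Lemma 4.1. They have size at most $s$, and (3) gives $N+1\le s^2$. If $L(H)\cap\Sigma^N=K$, then $H$ is large by Lemmas 5.1 and 5.2. So for every $H$ that is not large, we can fix a word $w_H$ of length $N$ on which $L(H)$ and $K$ differ.

The teacher for $G_a$ returns $w_H$ whenever this word is defined and is a valid counterexample. In all other cases it gives any correct answer.

Fix the learner's random choices and consider a *reference dialogue*. In it, membership queries are answered according to $K$, and each hypothesis $H$ is answered by $w_H$. It ends after $Q$ queries, or earlier if a large hypothesis is proposed.

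Each answer in this dialogue concerns one word, namely the queried word or $w_H$. Since $K\subseteq L_a$, the teacher for $G_a$ gives the same answer unless this word lies in $L_a\setminus K$. By Proposition 4.2, that happens for at most one $a$. Hence, for all but at most $Q$ delay vectors, the true dialogue begins with the reference dialogue.

Averaging over the $R^{n-1}$ delay vectors and the learner's random choices gives a vector $a$ for which this happens with probability at least $1-Q/R^{n-1}$. □

Taking $Q=R^{n-1}-1$ shows that a deterministic learner without large hypotheses needs $R^{n-1}$ queries. This is exactly the cost of proposing the grammars $G_a$ one after another.

**Corollary 6.2** *There is a constant $c>0$ such that the following holds for all $n,s\ge2$ with $(n\log s)^2\le cs$, and for each of $\mathcal R_n$, $\mathcal E_n$ and $\mathcal F_n$. On some target of size at most $s$, a given deterministic learner can be forced to ask at least*
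$$\left(\frac{cs}{(n\log s)^2}\right)^{n-1}$$
*queries or to propose a hypothesis with at least $s^n$ matrices, having received only counterexamples shorter than $s^2$. For a randomized learner, the same holds with half as many queries and probability at least $1/2$.*

**Proof:** Let $c_0=\max(e_0,5015)$ and $c=1/(168c_0^2)$. Put
$$e=\lceil c_0n\log s\rceil,\qquad R=\lfloor s/(21e^2)\rfloor,\qquad r=cs/(n\log s)^2\ge1.$$
Since $e\le2c_0n\log s$, we have $R\ge\lfloor2r\rfloor\ge\max(2,r)$. Moreover,
$$\lfloor e/5\rfloor/501\ge2n\log s\ge(n+2)\log s,$$
so a large hypothesis has at least $s^n$ matrices. Apply Theorem 6.1 with $Q=R^{n-1}-1$ or with $Q=\lfloor R^{n-1}/2\rfloor$. □

For fixed $n$, the bound is $\Omega((s/\log^2s)^{n-1})$. In particular, no running time of the form $f(n)\,\mathrm{poly}(s,m)$ is possible, whatever the function $f$.

**Corollary 6.3** *The following hold for each of $\mathcal R_n$, $\mathcal E_n$ and $\mathcal F_n$.*

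1. *For fixed $n\ge2$, every learner whose hypotheses have size polynomial in $s$ and $m$ needs $\Omega((s/\log^4s)^{n-1})$ queries.*
2. *If the degree is unbounded, every learner needs time $2^{\Omega(\sqrt s)}$, even with $m<s^2$.*

**Proof:** For Claim 1, use Theorem 6.1 with $e=\lceil\log^2s\rceil$ and $R=\lfloor s/(21e^2)\rfloor$. Large hypotheses then have $s^{\Omega(\log s)}$ matrices. For Claim 2, use $R=2$ and $e=n=\lfloor\sqrt{s/42}\rfloor$. □

**Remark 6.4** *One may prefer to measure a grammar by its total number of symbols. Our targets in $\mathcal R_n$ and $\mathcal E_n$ have $O(ns)$ symbols, so for fixed $n$ the exponent $n-1$ is unchanged. Those in $\mathcal F_n$ have $O(s^2)$ symbols, which gives the exponent $(n-1)/2$ in that measure.*

### 6.2 Arbitrary hypotheses

We now allow any representation of languages for which membership can be decided in time polynomial in the lengths of the representation and the word. We need the following assumption.

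**(PRF)** There are a constant $\gamma\ge1$ and, for each $e\ge2$, a distribution of functions $f:\{0,1\}^e\to\{0,1\}$ with two properties. Each $f$ has a branching program with at most $e^\gamma$ nodes. Every probabilistic oracle algorithm running in time polynomial in $e$ distinguishes $f$ from a uniformly random function with advantage $o(1)$.

Pseudorandom functions in $\mathrm{NC}^1$ suffice. Naor and Reingold [12] construct such functions under the decisional Diffie–Hellman assumption. The use of pseudorandom functions against learners goes back to Valiant [20].

**Theorem 6.5** *Assume (PRF), and fix $n\ge2$ and $0<\varepsilon<1$. Consider a possibly randomized learner for $\mathcal R_n$, $\mathcal E_n$ or $\mathcal F_n$ that uses hypotheses as above and has worst-case running time polynomial in $s$ and $m$. The polynomial may depend on $n$.*

*For all sufficiently large $s$, there are a target of size at most $s$ and a teacher for it such that the following holds with probability at least $1/2$. Every equivalence query among the first $s^{n-1-\varepsilon}$ queries receives a counterexample of length less than $s^2$.*

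**Proof:** We may take $\gamma$ to be an integer. Choose an integer $\beta\ge\gamma$ with
$$\beta(n-1)>(\beta+\gamma+2)(n-1-\varepsilon).$$
For large $e$, use the construction of Section 4 with $W=e^\gamma$ and $R=e^\beta$. Put $s_e=7We^2R$ and $Q=\lfloor R^{n-1}/4\rfloor$. The map $u\mapsto\langle u\rangle$ depends neither on the test nor on the delays. It can be computed and inverted in time polynomial in $e$.

Given an oracle $f$, simulate the learner for at most $Q$ queries, and for at most the time it is allowed on size $s_e$ and counterexample length $N$. Answer as follows.

- To a membership query $\langle u\rangle$, answer $f(u)$. To any other membership query, answer "no".
- For a hypothesis $H$, take the lexicographically first $e$ words $u$ on which $f$ has not yet been evaluated. If, for one of them, the verdict of $H$ on $\langle u\rangle$ differs from $f(u)$, return the first such $\langle u\rangle$. Otherwise stop and output 1.

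If the simulation ends in any other way, output 0. The whole algorithm runs in time polynomial in $e$, so for large $e$ it never runs out of fresh words.

For a uniformly random $f$, the output is 1 with probability at most $Q2^{-e}=o(1)$. By (PRF), for all large $e$ there is therefore a function $f$ with a branching program of at most $W$ nodes for which the output is 1 with probability at most $1/4$. Fix this $f$.

The set $f^{-1}(1)$ is the code of a test of width $W$, as in [15]. The test keeps the current node of the branching program and advances whenever it reads the variable that this node asks for. Each copy of $u$ advances it at least once until it reaches a sink, and there are $eR\ge W$ copies. Let $G_a$ be the corresponding grammars of Lemma 4.1. They have size at most $s_e$.

By Proposition 4.2, every counterexample in the simulation is valid for all $L_a$, and every membership answer is wrong for at most one $L_a$. By averaging, there is a delay vector $a$ for which the probability of any wrong answer is at most $Q/R^{n-1}\le1/4$.

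Let the teacher for $G_a$ choose counterexamples by the rule above whenever that rule finds one, and give any correct answer otherwise. With probability at least $1/2$, the simulation neither outputs 1 nor gives a wrong answer. It is then a true dialogue with this teacher, so the time limit does not cut it short. In this dialogue, every equivalence query among the first $Q$ queries receives a counterexample of length $N<s_e^2$.

Finally, given a large $s$, choose $e$ with $s_e\le s<s_{e+1}$. Then $s\le2s_e$, and the choice of $\beta$ gives $s^{n-1-\varepsilon}\le Q$. □

## 7 Conclusions and prospects

For a known shape, or for one unknown ratio, the control language method learns deterministic linear simple matrix grammars in time polynomial in size, degree and counterexample length. With an unknown offset or ratio in each component, and with counterexamples of polynomial length, the best possible running time for fixed $n$ is $s^{n\pm O(1)}$. This is unconditional when the hypotheses are linear simple matrix grammars, and it holds under (PRF) for all efficiently evaluable hypotheses. The normal form for terminal matrices in [6] thus has a large effect on learning, although it has none on generative power.

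Three questions remain.

- What is the exact exponent? Our bounds differ by an additive constant, which comes mainly from the cost of testing one shape. For $\mathcal F_n$ measured by the total number of symbols, a factor of two in the exponent is also open.
- Does the unconditional bound extend to multiple context-free grammars of unbounded dimension as hypotheses? Lemma 5.1 uses the fact that exchanging part of a derivation does not reorder the remaining letters.
- For unbounded degree, how far can the bound $2^{\Omega(\sqrt s)}$ be raised? The square root comes from the $2e$ storage tasks in Lemma 4.1, each of which occupies $eR$ steps.

## References

[1] V. Amar and G. Putzolu. On a family of linear grammars. *Information and Control*, 7:283–291, 1964.

[2] V. Amar and G. Putzolu. Generalizations of regular events. *Information and Control*, 8:56–63, 1965.

[3] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

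[4] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[5] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[6] H. Fernau. Efficient learning of some linear simple matrix languages. Technical Report WSI-2000-09, Universität Tübingen, 2000.

[7] H. Fernau and J. M. Sempere. Permutations and control sets for learning non-regular language families. In *Proc. ICGI 2000*, volume 1891 of *LNCS/LNAI*, pages 75–88, 2000.

[8] R. Gavaldà and D. Guijarro. Learning ordered binary decision diagrams. In *Proc. ALT'95*, volume 997 of *LNCS/LNAI*, pages 228–238, 1995.

[9] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43:840–862, 1996.

[10] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.

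[11] A. Nakamura. Query learning of bounded-width OBDDs. *Theoretical Computer Science*, 241:83–114, 2000.

[12] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51:231–262, 2004.

[13] W. Ogden, R. J. Ross, and K. Winklmann. An "interchange lemma" for context-free languages. *SIAM Journal on Computing*, 14:410–415, 1985.

[14] Gh. Păun. Linear simple matrix languages. *Elektronische Informationsverarbeitung und Kybernetik*, 14:377–384, 1978.

[15] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467, 1990.

[16] J. M. Sempere and P. García. A characterization of even linear languages and its application to the learning problem. In *Proc. ICGI-94*, volume 862 of *LNCS/LNAI*, pages 38–44, 1994.

[17] Y. Takada. Grammatical inference of even linear languages based on control sets. *Information Processing Letters*, 28:193–199, 1988.

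[18] Y. Takada. Learning even equal matrix languages based on control sets. In *Parallel Image Analysis, ICPIA'92*, LNCS, pages 274–289, 1992.

[19] Y. Takada. A hierarchy of language families learnable by regular language learning. *Information and Computation*, 123:138–145, 1995.

[20] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
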